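# A Short Regret Analysis of the Huber Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Huber bandit of Kang and Kim [2023] combines forced sampling with Huber regression to handle rewards whose errors have only a finite $(1+\delta)$-th moment, $\delta\in(0,1]$. Its regret over $T$ rounds with $d$-dimensional contexts is $O(\sqrt d\,T^{\frac1{1+\delta}}(\log dT)^{\frac{\delta}{1+\delta}})$ with high probability. The existing proof relies on the theory of adaptive Huber regression, the matrix Chernoff inequality and several lemmas on the Lasso bandit. In this paper, we give a short proof that imports none of these results. It rests on one deviation inequality and one monotonicity argument, each proved in a few lines. The resulting bound has a smaller constant, has no explicit factor $\sqrt d$, and holds for all horizons simultaneously. We also correct a missing root in the published condition on the robustification parameter, and show by an example that the bound fails without it.

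## 1 INTRODUCTION

A contextual bandit algorithm learns from data that it selects itself. When rewards are heavy-tailed, its analysis must therefore deal with both outliers and dependence. Kang and Kim [2023] address the first with the Huber loss [Huber, 1964] and the second with forced sampling [Goldenshluger and Zeevi, 2013, Bastani and Bayati, 2020]. Their main result, Theorem 3, is a high-probability regret bound.

We give a simpler proof of this result. The derivative of the Huber loss is monotone, so any observation may be discarded when the curvature of the loss is bounded from below. We keep only the observations that fall in a predetermined set of rounds, have a context in a predetermined region, and have a small error. Their Gram matrix is well conditioned whichever arms are pulled. Likewise, the gradient of the loss at the true parameter is small whichever arms are pulled. Both facts follow from the same inequality, and the rest of the proof is deterministic.

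Section 2 describes the model and Section 3 reviews earlier work. Section 4 contains the assumptions and our two tools. Section 5 recalls the algorithm and proves the regret bound. Section 6, which the proof does not use, discusses the scale of the robustification parameter.

## 2 PROBLEM FORMULATION

There are $K\ge2$ arms with unknown parameters $\beta_1,\dots,\beta_K\in\mathbb R^d$. In round $t$, the agent sees a context $X_t$, pulls an arm $a(t)$ and receives
$$y_t=X_t^\top\beta_{a(t)}+\epsilon_t .$$
Let $\mathcal H_t=\sigma(X_r,a(r),y_r:r\le t)$, and let $\mathcal F_t$ be generated by $\mathcal H_t$ and $X_{t+1}$. Ties are broken by a fixed measurable rule, so $a(t)$ is $\mathcal F_{t-1}$-measurable. For some $\delta\in(0,1]$ and $\nu_\delta>0$, the errors satisfy
$$\mathbb E[\epsilon_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[|\epsilon_t|^{1+\delta}\mid\mathcal F_{t-1}]\le\nu_\delta .$$
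With $a^*(t)\in\arg\max_iX_t^\top\beta_i$, the cumulative regret is
$$R(T)=\sum_{t=1}^TX_t^\top(\beta_{a^*(t)}-\beta_{a(t)}).$$

**Notations** We write $[n]=\{1,\dots,n\}$, $a\vee b=\max\{a,b\}$ and $\theta=\delta/(1+\delta)\le 1/2$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The relation $A\succeq B$ means that $A-B$ is positive semi-definite.

## 3 RELATED WORK

Goldenshluger and Zeevi [2013] introduced the use of two estimators per arm. A forced-sample estimator screens out poor arms, and an all-sample estimator chooses among the rest. Bastani and Bayati [2020] extended this scheme to many arms and sparse parameters. The screening argument in Step 1 of our main proof is theirs.

Sun et al. [2020] analyzed Huber regression with a sample-dependent threshold for independent data. Building on Fan et al. [2018], they compare the gradient at the true parameter with the curvature nearby. Our Lemma 2 is an elementary form of this localization argument.

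Kang and Kim [2023] combined these two lines of work, and theirs is the only previous proof of the theorem that we know. Table 1 compares it with ours. Other work on Huber-type losses in linear bandits [Li and Sun, 2023, Huang et al., 2023, Wang et al., 2025, Tani and Futami, 2026] analyzes different algorithms.

Table 1: Ingredients of the two proofs

| Step | Kang and Kim [2023] | This paper |
|---|---|---|
| Gradient | Coordinatewise supermartingales | Lemma 1 |
| Gram matrix | Matrix Chernoff bound [Tropp, 2012] | Lemma 1 |
| Curvature of the loss | Theorem 1 of Sun et al. [2020] and its proof | Monotonicity (Lemma 2) |
| Adaptive sampling | A random i.i.d. subsample and a tail bound on its size [Bastani and Bayati, 2020] | A set inclusion |

The hyperbolic cosine supermartingale in Lemma 1 is due to Pinelis [1994]. We prove a Euclidean version that allows uncentered increments. Whitehouse et al. [2024] applied Pinelis's method to truncated heavy-tailed vectors, which is close to our treatment of the gradient. Treating a Gram matrix as a sum of vectors in a Hilbert space is standard in kernel methods; see, for example, Rosasco et al. [2010].

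## 4 PRELIMINARIES

We work under the four assumptions of Kang and Kim [2023].

**Assumption 1.** *Each $X_t$ is independent of $\mathcal H_{t-1}$ and has law $P_{\mathcal X}$ on $\mathcal X\subset\mathbb R^d$.*

**Assumption 2.** *$\|X_t\|\le1$ and $\|\beta_i\|\le1$ for all $t$ and $i$.*

**Assumption 3.** *There are $h,p>0$ and a partition $[K]=K_{opt}\cup K_{sub}$ with the following properties. If $i\in K_{sub}$, then $x^\top\beta_i<\max_{j\ne i}x^\top\beta_j-h$ for all $x\in\mathcal X$. If $i\in K_{opt}$, then $P_{\mathcal X}(U_i)\ge p$, where*
$$U_i=\{x\in\mathcal X:x^\top\beta_i>\max_{j\ne i}x^\top\beta_j+h\}.$$

**Assumption 4.** *There is $\gamma>0$ such that $\mathbb E[XX^\top\mid X\in U_i]\succeq\gamma I_d$ for all $i\in K_{opt}$, where $X\sim P_{\mathcal X}$.*

Put $\mu=\gamma p$. Taking traces gives $\mu\le1/d$. A best arm at any context belongs to $K_{opt}$, so $K_{opt}\neq\emptyset$, and hence $h<2$. Moreover,
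$$\mathbb E[\mathbb 1\{X\in U\}XX^\top]\succeq\mu I_d\quad\text{for }U=U_i\ (i\in K_{opt})\text{ and for }U=\mathcal X. \tag{1}$$

The Huber loss $l_\tau(x)$ equals $x^2/2$ for $|x|\le\tau$ and $\tau|x|-\tau^2/2$ otherwise. Its derivative is $\tau\psi(x/\tau)$, where $\psi(z)=\max\{-1,\min\{z,1\}\}$. Checking the cases $|z|\le1$ and $|z|>1$ shows that
$$|z-\psi(z)|+\psi(z)^2=\min\{z^2,|z|\}\le|z|^{1+\delta}. \tag{2}$$
A *Huber estimator* on a set of rounds $Z$ with threshold $\tau$ is any minimizer of $\beta\mapsto\sum_{r\in Z}l_\tau(y_r-X_r^\top\beta)$.

The first lemma is the only concentration inequality we need.

**Lemma 1** (Deviation bound)**.** *Let $\xi_1,\dots,\xi_t$ be random vectors in a Euclidean space, adapted to a filtration $(\mathcal G_r)$, with $\|\xi_r\|\le1$. Let $v_r=\|\mathbb E[\xi_r\mid\mathcal G_{r-1}]\|+\mathbb E[\|\xi_r\|^2\mid\mathcal G_{r-1}]$. Then for $x>0$,*
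$$\mathbb P\Big(\Big\|\sum_{r\le t}\xi_r\Big\|>\sum_{r\le t}v_r+x\Big)\le2e^{-x}.$$

*Proof.* Let $w_r=\xi_1+\dots+\xi_r$. Write $w_{r-1}=au$, where $a\ge0$ and $u$ is a $\mathcal G_{r-1}$-measurable unit vector. Write $b=\|\xi_r\|$ and $\langle u,\xi_r\rangle=bc$ with $|c|\le1$. Then
$$\|w_r\|^2=\tfrac{1+c}2(a+b)^2+\tfrac{1-c}2(a-b)^2 .$$
The function $\cosh\sqrt z=\sum_kz^k/(2k)!$ is convex on $[0,\infty)$, so
$$\begin{aligned}\cosh\|w_r\|&\le\cosh a\cosh b+c\sinh a\sinh b\\&\le(e^b-b)\cosh a+\langle u,\xi_r\rangle\sinh a .\end{aligned}$$
The second line uses $c\sinh a\,(\sinh b-b)\le\cosh a\,(\sinh b-b)$. Since $e^b-b\le1+b^2$ on $[0,1]$, we obtain
$$\mathbb E[\cosh\|w_r\|\mid\mathcal G_{r-1}]\le(1+v_r)\cosh\|w_{r-1}\| .$$
Thus $e^{-v_1-\dots-v_r}\cosh\|w_r\|$ is a supermartingale starting at $1$. On the event in the statement, its value at time $t$ exceeds $e^x/2$. Markov's inequality finishes the proof. □

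The second lemma is deterministic.

**Lemma 2** (Huber error bound)**.** *Suppose that arm $i$ is pulled in every round of $Z$, and let $\hat\beta$ be a Huber estimator on $Z$ with threshold $\tau$. If*
$$\Big\|\sum_{r\in Z}\psi(\epsilon_r/\tau)X_r\Big\|\le g,\qquad\sum_{r\in Z}\mathbb 1\{|\epsilon_r|\le\tau/2\}X_rX_r^\top\succeq\lambda I_d,\qquad\lambda>2g,$$
*then $\|\hat\beta-\beta_i\|\le\tau g/\lambda$.*

*Proof.* Write $\hat\beta=\beta_i+\tau\rho u$ with $\rho\ge0$ and $\|u\|=1$. For $x\ge0$, let
$$f(x)=\sum_{r\in Z}\big[\psi(\epsilon_r/\tau)-\psi(\epsilon_r/\tau-xX_r^\top u)\big]X_r^\top u .$$
Every summand vanishes at $0$ and is nondecreasing in $x$. If $|\epsilon_r|\le\tau/2$ and $x\le1/2$, no clipping occurs and the summand equals $x(X_r^\top u)^2$. Hence $f(\rho)\ge\lambda\min\{\rho,1/2\}$. On the other hand, the gradient of the loss vanishes at $\hat\beta$, so
$$f(\rho)=\sum_{r\in Z}\psi(\epsilon_r/\tau)X_r^\top u\le g<\lambda/2 .$$
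It follows that $\rho\le g/\lambda$. □

## 5 ALGORITHM AND PROPOSED ANALYSIS

Fix an integer $q\ge1$. The forced rounds of arm $i$ are
$$T_i=\{(2^n-1)Kq+j:\ n\ge0,\ q(i-1)<j\le qi\}.$$
They come in *blocks*: block $n$ consists of the $Kq$ consecutive rounds ending at $2^nKq$, and gives $q$ rounds to each arm. Let $T_{i,t}=T_i\cap[t]$ and $S_{i,t}=\{r\le t:a(r)=i\}$. Given $\tau_0>0$ and $\alpha\in(0,1)$, put
$$\ell_t=\log\frac{t^2(2d+1)}\alpha,\qquad\tau_{t,n}=\tau_0\Big(\frac n{\ell_t}\Big)^{\frac1{1+\delta}} .$$
To *fit on $Z$ in round $t$* means to compute a Huber estimator on $Z$ with threshold $\tau_{t,|Z|}$.

**Algorithm 1** Huber bandit [Kang and Kim, 2023]

> Input: $h,q,\tau_0,\alpha$. Set $\hat\beta^F_i=\hat\beta^A_i=0$ for all $i$. In each round $t$, observe $X_t$.
>
> - If $t\in T_i$ for some $i$, pull arm $i$ and refit $\hat\beta_i^F$ on $T_{i,t}$.
> - Otherwise, let $\mathcal D=\{i:\max_jX_t^\top\hat\beta_j^F-X_t^\top\hat\beta_i^F\le h/2\}$. Pull an arm $i\in\mathcal D$ maximizing $X_t^\top\hat\beta_i^A$, and refit $\hat\beta_i^A$ on $S_{i,t}$.

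The proof below is unchanged if the estimators are also refitted in other rounds.

**Theorem 1.** *Let Assumptions 1–4 hold and let $\phi\in(0,1)$. Run Algorithm 1 with*
$$\alpha=\frac\phi{10K},\qquad\tau_0\ge\nu_\delta^{\frac1{1+\delta}},\qquad q\ge6\Big(\frac{32(\tau_0\vee1)}{h\gamma p}\Big)^{\frac{1+\delta}\delta}. \tag{3}$$
*With probability at least $1-\phi$, for all $T\ge1$,*
$$R(T)\le\frac{36(1+\delta)\tau_0}{\gamma p}\,T^{\frac1{1+\delta}}\Big(\log\frac{10KT^2(2d+1)}\phi\Big)^{\frac\delta{1+\delta}}+4Kq\log T+\frac{2(Kq)^2}\phi .$$

This implies Theorem 3 of Kang and Kim [2023], which has $64(4/p)^{\theta}\sqrt d$ in place of $36$, and $32\sqrt d$ in place of $32$ in (3). Their condition on $\tau_0$ is printed without the root. Section 6 shows that their proof also uses the root and that the bound is false without it. Our bound still depends on the dimension through $\gamma\le1/d$.

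We prepare the proof with three lemmas. Put $t_0=(Kq)^2/\phi$, and let $N_t$ be the set of unforced rounds in $[t/2,t)$. For $t\ge t_0/2$, the *test pairs* $(J,U)$ at time $t$ are
$$(T_{i,t-1},\mathcal X)\ \text{ for }i\in[K],\qquad(N_t,U_i)\ \text{ for }i\in K_{opt}.$$
These pairs are not random. We first count their rounds.

**Lemma 3** (Sample sizes)**.** *Let $t\ge t_0/2$. Then $|N_t|\ge t/3$, and every test pair at time $t$ satisfies $|J|/\ell_t\ge q/6\ge256/\mu^2$.*

*Proof.* Since $h<2$ and $1/\theta\ge2$, condition (3) gives $q\ge1536/\mu^2\ge1536d$. Let $k=t/(Kq)$, so that $k\ge Kq/(2\phi)\ge1536$. Then $t\le2k^2$ and $10K(2d+1)/\phi\le k$. Hence $\ell_t\le\log(4k^5)\le6\log k$, and it suffices to show $|J|\ge q\log k$.

Block $n$ ends before round $t$ whenever $n<\log_2k$, so $|T_{i,t-1}|\ge q\log_2k$. Block $n+2$ starts after round $2\cdot2^nKq$, so $[t/2,t)$ meets at most two blocks. Therefore $|N_t|\ge(t-1)/2-2Kq\ge t/3\ge q\log k$. □

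The next lemma is the only probabilistic step. It does not use the rule by which arms are chosen in unforced rounds.

**Lemma 4** (Good event)**.** *With probability at least $1-\phi$, both of the following hold.*

*(a) For all $t\ge1$, $i\in[K]$ and nonempty $Z\in\{T_{i,t},S_{i,t}\}$,*
$$\Big\|\sum_{r\in Z}\psi(\epsilon_r/\tau_{t,|Z|})X_r\Big\|\le3\ell_t .$$

*(b) For all $t\ge t_0/2$ and all test pairs $(J,U)$ at time $t$,*
$$\sum_{r\in J}\mathbb 1\{X_r\in U,\ |\epsilon_r|\le4\tau_0\}X_rX_r^\top\succeq\frac{\mu|J|}2I_d .$$

*Proof.* (a) Fix $t$, $i$, one of the two choices of $Z$, and $n\in[t]$. Apply Lemma 1 with the filtration $(\mathcal F_r)$, with $x=2\ell_t$, and with
$$\xi_r=\mathbb 1\{r\in Z\}\,\psi(\epsilon_r/\tau_{t,n})X_r .$$
Both $\mathbb 1\{r\in Z\}$ and $X_r$ are $\mathcal F_{r-1}$-measurable, and $\epsilon_r$ is conditionally centered. By (2) and (3),
$$v_r\le\mathbb 1\{r\in Z\}\,\nu_\delta\,\tau_{t,n}^{-1-\delta}\le\mathbb 1\{r\in Z\}\,\ell_t/n .$$
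So the probability that $|Z|=n$ and the inequality in (a) fails is at most $2e^{-2\ell_t}$. Summing over $n\in[t]$ gives $2te^{-2\ell_t}\le2e^{-\ell_t}$.

(b) Fix $t$ and $(J,U)$. Let $W_r$ be the $r$-th summand and $\bar W_r=\mathbb E[W_r\mid\mathcal H_{r-1}]$. Markov's inequality gives $\mathbb P(|\epsilon_r|\le4\tau_0\mid\mathcal F_{r-1})\ge3/4$, so $\bar W_r\succeq\frac34\mu I_d$ by (1). Apply Lemma 1 with the filtration $(\mathcal H_r)$, with $x=\mu^2|J|/64$, and with
$$\xi_r=\mathbb 1\{r\in J\}\,\tfrac\mu8(W_r-\bar W_r).$$
Since $\|W_r\|\le1$, we have $\|\xi_r\|\le1$ and $\sum_rv_r\le x$. Also $x\ge\ell_t$ by Lemma 3. Hence, except with probability $2e^{-\ell_t}$,
$$\Big\|\sum_{r\in J}(W_r-\bar W_r)\Big\|\le\frac8\mu\cdot2x=\frac{\mu|J|}4 .$$
The Frobenius norm dominates the operator norm, so the inequality in (b) follows.

For each $t$ there are at most $4K$ inequalities in (a) and (b). As $e^{-\ell_t}\le\phi/(30Kt^2)$, the total failure probability is at most $8K\sum_te^{-\ell_t}<\phi$. □

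One estimate now covers both the forced-sample and the all-sample estimators.

**Lemma 5** (Estimator bound)**.** *Assume (a) and (b), and let $(J,U)$ be a test pair at time $t\ge t_0/2$. Suppose that $\hat\beta$ is fitted in a round $s\le t$ on a set $Z\in\{T_{i,s},S_{i,s}\}$ containing $\{r\in J:X_r\in U\}$. Then*
$$\|\hat\beta-\beta_i\|\le\frac{6\tau_0\,|Z|^{1-\theta}\,\ell_t^{\theta}}{\mu|J|}.$$

*Proof.* Let $\lambda=\mu|J|/2$, which is at least $128\ell_t$ by Lemma 3. The nonzero summands in (b) have norm at most $1$ and have indices in $Z$. Hence $|Z|\ge\lambda\ge128\ell_s$, and so $\tau_{s,|Z|}\ge8\tau_0$. Thus (a) and (b) give the hypotheses of Lemma 2 with $g=3\ell_s$. The error is at most $3\ell_s\tau_{s,|Z|}/\lambda$, and the claim follows from $\ell_s\le\ell_t$. □

*Proof of Theorem 1.* We work on the event of Lemma 4.

*Step 1: screening.* Let $t\ge t_0/2$ be unforced. The estimator $\hat\beta_i^F$ used in round $t$ was fitted on $T_{i,t-1}$. Apply Lemma 5 with $Z=J=T_{i,t-1}$, followed by Lemma 3 and (3). For every arm $i$,
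$$\|\hat\beta_i^F-\beta_i\|\le\frac{6\tau_0}\mu\Big(\frac6q\Big)^\theta\le\frac{6h}{32}<\frac h4 .$$
So each estimated difference between two mean rewards is off by less than $h/2$. Consequently $a^*(t)\in\mathcal D$, and every arm in $\mathcal D$ has mean reward within $h$ of the best. By Assumption 3, $\mathcal D\subset K_{opt}$, and $\mathcal D=\{i\}$ whenever $X_t\in U_i$.

*Step 2: estimation.* Let $t\ge t_0$ be unforced and let $i\in K_{opt}$. By Step 1, arm $i$ was pulled and $\hat\beta_i^A$ was refitted in every round $r\in N_t$ with $X_r\in U_i$. There is at least one such round by (b). So the estimator $\hat\beta^A_i$ used in round $t$ was fitted on a set $S_{i,s}$, $s<t$, that contains all these rounds. Lemma 5 with the pair $(N_t,U_i)$, together with $|S_{i,s}|\le t$ and $|N_t|\ge t/3$, gives
$$\|\hat\beta_i^A-\beta_i\|\le\frac{18\tau_0}\mu\Big(\frac{\ell_t}t\Big)^\theta. \tag{4}$$

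*Step 3: summation.* In an unforced round $t\ge t_0$, both $a(t)$ and $a^*(t)$ lie in $\mathcal D\subset K_{opt}$, and $X_t^\top\hat\beta^A_{a(t)}\ge X_t^\top\hat\beta^A_{a^*(t)}$. The regret of the round is therefore at most twice the right side of (4). Up to time $T$, these rounds contribute at most
$$\frac{36\tau_0}\mu\,\ell_T^\theta\int_0^Tx^{-\theta}\,dx=\frac{36(1+\delta)\tau_0}\mu\,T^{\frac1{1+\delta}}\ell_T^\theta .$$
Every other round costs at most $2$. Fewer than $t_0$ rounds precede $t_0$. A forced round in $[t_0,T]$ lies in a block $n\ge1$ with $2^n\le T$, so there are at most $Kq\log_2T\le2Kq\log T$ such rounds. Adding the three contributions proves the theorem. □

## 6 THE SCALE OF THE THRESHOLD

Kang and Kim [2023] take the condition $\tau_0\ge\nu_\delta$ from Sun et al. [2020], where $\nu_\delta$ denotes the $(1+\delta)$-th root of the moment. When $\nu_\delta$ bounds the moment itself, the condition becomes $\tau_0^{1+\delta}\ge\nu_\delta$, as in (3). This is also exactly the requirement $\tau\ge(2/z)^{1/(1+\delta)}$ at the end of the proof of Kang and Kim's Lemma 2.

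The printed condition implies ours whenever $\tau_0\ge1$. For small $\tau_0$ it is insufficient, whatever algorithm is used. We show this by Le Cam's two-point method [Tsybakov, 2009].

**Example.** Let $\delta=1$, $d=K=2$ and $\phi=1/4$. Let the errors be independent centered Gaussians with variance $\nu_1=T^{-1/2}$, and take $\tau_0=\nu_1$. Let the contexts be uniform on the five points $(\pm\frac12,\pm\frac12)$ and $(0,1)$. Consider the two instances
$$\beta_1=(\tfrac12,\pm\Delta),\qquad\beta_2=0,\qquad\Delta=T^{-3/4}/8 .$$
Both satisfy Assumptions 1–4 with $h=1/8$, $p=2/5$ and $\gamma=1/4$. So $q$ can be chosen independently of $T$, and the printed bound is $O(\log T)$.

The Kullback–Leibler divergence between the two laws of the first $T$ rounds is at most $T(2\Delta)^2/(2\nu_1)=1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$. The best arm at $(0,1)$ differs between the instances. Hence, on one of them, with probability at least $7/16$ the wrong arm is pulled in at least half of the rounds with that context. There are at least $T/6$ such rounds with probability tending to one. For large $T$, it follows that $R(T)\ge\Delta T/12=T^{1/4}/96$ with probability greater than $\phi$, which contradicts the printed bound.

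**Remark.** The rate in $T$ survives in the remaining range $\nu_\delta\le\tau_0<\nu_\delta^{1/(1+\delta)}<1$. Let $\omega=\nu_\delta/\tau_0^{1+\delta}>1$. Replacing $(\tau_0,\ell_t)$ by $(\nu_\delta^{1/(1+\delta)},\omega\ell_t)$ leaves every threshold $\tau_{t,n}$ unchanged, and Lemma 3 gives $|J|/(\omega\ell_t)\ge q/(6\omega)$. So if $q/\omega$ satisfies the lower bound in (3), the same proof gives Theorem 1 with its first term multiplied by $\omega$.

## 7 CONCLUSION

We proved the regret bound of the Huber bandit from one vector deviation inequality and the monotonicity of the Huber derivative. Measuring curvature on predetermined rounds separates the probability estimates from the decisions of the algorithm, and lets one lemma treat both estimators. The argument also removes the explicit factor $\sqrt d$ from the regret bound and from the condition on forced sampling.
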